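# Convergence of Layer-wise Momentum SGD via Summation by Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

Glentis, Li, Han and Hong (2026) support their memory-efficient optimizer with a convergence theorem for SGD in which each layer has its own momentum and noise level. Their proof uses an auxiliary sequence, two estimates of the unrolled momentum, and a potential function with infinitely many weights. We give a short proof that needs none of these. We solve the momentum recursion for the stochastic gradient and take two inner products, one with the true gradient and one with the momentum. A single descent inequality controls both. For a $\gamma$-smooth loss, the resulting bound holds for all layer-wise momenta in $[0,1)$ and all layer-wise step sizes below $2/\gamma$. It implies the original inequality with its printed constants and with one noise term removed. Two conditions are implicit in the original proof, and we show that neither can be dropped.

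## 1 Introduction

Momentum costs one stored number per parameter, so it is useful to know which layers can do without it. Glentis et al. (2026) keep it only in the last layer of a language model. Their main theoretical result, Theorem 2.1 of that paper, is an $\mathcal O(1/\sqrt T)$ stationarity bound for SGD with momentum (SGD-M) that separates the noise contributions of the layers.

For plain SGD, such a bound follows by summing the descent inequality along the iterates. The usual proofs for SGD-M apply that inequality along a different sequence, and most of their work goes into comparing the two sequences. This suggests a question:

> Is the descent inequality along the actual iterates already enough to prove convergence with layer-wise momentum?

**Contributions.** We show that it is. *(i)* Theorem 1 gives a layer-wise bound from one identity used twice. The proof has no parameters to tune, and the only restriction on the step sizes is the one needed by gradient descent. *(ii)* Theorem 2 recovers the theorem of Glentis et al. by comparing constants. It also removes a term that becomes infinite when a layer has no momentum.

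### 1.1 Related Works

**Proofs through an auxiliary sequence.** Extrapolating the heavy-ball iterates produces a sequence that moves like SGD (Ghadimi et al., 2015). Yan et al. (2018) use it for nonconvex losses with bounded gradients. Yu et al. (2019) and Liu et al. (2020) need only bounded variance, and Glentis et al. extend the latter proof to several layers. The device also underlies the analyses of Defazio (2020) and Wang and Yurtsever (2026).

**Direct estimates of the momentum.** Défossez et al. (2022) unroll the momentum and assume bounded gradients. Two other works are the closest to ours. Alacaoglu et al. (2020, Lemma 1) solve the momentum recursion for the gradient and telescope. This lets them analyze nonconvex AMSGrad without an auxiliary sequence, assuming bounded gradients. Our first inner product uses their idea. Mai and Johansson (2020, Lemmas 3.1 and 4.1) bound the accumulated squared momentum by an energy argument, then pass to a Moreau envelope at an auxiliary point. Our second inner product is a form of that energy estimate. What we add is that the two estimates together finish the proof, without bounded gradients or an auxiliary point.

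## 2 Methodology

Let $\theta=[\theta_1,\dots,\theta_L]$ collect the layers, with the Euclidean norm $\|\theta\|^2=\sum_l\|\theta_l\|^2$. Starting from $m^0=0$ and a possibly random $\theta^1$, SGD-M performs

$$
m_l^t=\beta_l m_l^{t-1}+(1-\beta_l)g_l^t,\qquad \theta_l^{t+1}=\theta_l^t-\eta_l m_l^t. \tag{1}
$$

Here $\beta_l\in[0,1)$, $\eta_l>0$, and $g^t$ is a stochastic gradient of the loss $\ell$ at $\theta^t$. We write $\nabla^t=\nabla\ell(\theta^t)$ for the true gradient. The assumptions are those of Glentis et al.

**Assumption 1.** The loss satisfies $\ell\ge\ell^*$, and $\nabla\ell$ is $\gamma$-Lipschitz. For $t<T$, conditionally on the past, $g_l^t$ has mean $\nabla_l^t$ and $\|g_l^t-\nabla_l^t\|^2$ has mean at most $\sigma_l^2$.

Put $\Delta_1=\ell(\theta^1)-\ell^*$. We take $\mathbb E\Delta_1<\infty$, since otherwise the bounds below are trivial.

### 2.1 Inverting the momentum

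Solving the first equation of (1) for the stochastic gradient gives

$$
g_l^t=m_l^t+b_l\,(m_l^t-m_l^{t-1}),\qquad b_l=\frac{\beta_l}{1-\beta_l}. \tag{2}
$$

Thus the stochastic gradient and the update direction differ by a time difference, which can be summed by parts.

### 2.2 Convergence with layer-wise momentum

Identity (2) leads to the following result, proved in Appendix A.

**Theorem 1.** *Suppose Assumption 1 holds. Let $\beta=\max_l\beta_l$ and $h=\gamma\max_l\eta_l$, and assume $h<2$. Then, for every $T\ge1$,*

$$
\sum_{t=1}^T\sum_{l=1}^L\eta_l\,\mathbb E\|\nabla_l^t\|^2
\le(1+q)\,\mathbb E\Delta_1+q\,(T-1)\sum_{l=1}^L\eta_l(1-\beta_l)\sigma_l^2,
\qquad q=\frac{h}{2-h}\cdot\frac{1+\beta}{1-\beta}. \tag{3}
$$

**Remark.** If $h\le1-\beta$, then $2-h\ge1+\beta$, so

$$
q\le\frac{h}{1-\beta}\le1. \tag{4}
$$

For a common step size $\eta\le(1-\beta)/\gamma$, this gives

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla^t\|^2\le\frac{2\,\mathbb E\Delta_1}{\eta T}+\gamma\eta\sum_{l=1}^L\frac{1-\beta_l}{1-\beta}\,\sigma_l^2 .
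$$

Removing momentum from a layer therefore costs little in this bound when that layer has small variance. When every $\beta_l$ is zero and the step sizes agree, (3) is the classical SGD bound of Ghadimi and Lan (2013), with $T-1$ noise terms in place of $T$.

**Proof Sketch for Theorem 1.** Let $M=\sum_{t,l}\eta_l\|m_l^t\|^2$. Smoothness bounds $\sum_{t,l}\eta_l\langle\nabla_l^t,m_l^t\rangle$ by $\Delta_1+hM/2$. Pairing (2) with $\nabla^t$ shows that, in expectation, the squared gradients exceed this sum by at most a multiple of $M$. Pairing (2) with $m^t$ shows that $M$ exceeds the sum by at most the noise. Eliminating $M$ gives (3).

## 3 Recovering the Original Bound

For $\beta_l\le1-\delta$ with $\delta>0$, Theorem 2.1 of Glentis et al. asserts

$$
\frac1T\sum_{t=1}^T\sum_{l=1}^L\mathbb E\|\nabla_l^t\|^2
\le\frac{2L\gamma^{3/2}\,\mathbb E\Delta_1}{\delta^2\sqrt T}
+\sum_{l=1}^L\left(\frac{1-\beta_l}{1+\beta_l}\frac{L\sqrt\gamma}{4\sqrt T}+\frac{L\gamma^{3/2}}{2\sqrt T}+\frac{1-\beta_l}{\beta_l^3}\frac{\gamma^2}{4LT}\right)\frac{\sigma_l^2}{\delta^2}. \tag{5}
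$$

As in their proof, $\nabla_l^t$ is the true gradient. With $s=\sum_k\eta_k$, the step sizes chosen in that proof are

$$
\eta_l=\min\left\{\frac1{8\gamma},\ \Big(128\,s\gamma^4\sum_k\frac{\beta_k(1+\beta_k)}{(1-\beta_k)^4}\Big)^{-1},\ \frac{1-\beta_l}{4\gamma},\ \frac{(1-\beta_l)^{4/3}}{4\gamma(2L)^{1/3}},\ \frac1{\sqrt{\gamma T}}\right\}. \tag{6}
$$

Their final step takes $T$ large and replaces the smallest step size by

$$
\eta_*=\frac{\delta^2}{L\gamma^{3/2}\sqrt T}.
$$

For large $T$, the last entry of (6) is the minimum for every layer. The replacement is then valid exactly when $L\gamma\ge\delta^2$. Neither this normalization nor the condition on $T$ appears in their statement, but Appendix C shows that the statement is false if either is dropped. We prove it with both made explicit, and we also give a step size that works for every $T$.

**Theorem 2.** *Suppose Assumption 1 holds, $\beta_l\le1-\delta$ for all $l$, and $L\gamma\ge\delta^2$. Then (5) holds, even without the term containing $\beta_l^{-3}$, in each of the following cases.*

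*(a) $T\ge1$ is arbitrary and $\eta_l=\eta_*$ for all $l$.*

*(b) The layers share a step size $\eta$ with*
$$
\eta_*\le\eta\le\min\Big\{\frac1{8\gamma},\ \frac{1-\beta}{\gamma},\ \frac1{\sqrt{\gamma T}}\Big\}.
$$
*This includes the original choice (6) as soon as its last entry is the minimum for every layer.*

Appendix B derives Theorem 2 from Theorem 1.

**Connection to existing works.** The shortest earlier argument we know under bounded variance is that of Yu et al. (2019), specialized to one worker. It applies smoothness at auxiliary points and transfers the gradient back by Young's inequality. It then unrolls the momentum to bound the transfer error, and absorbs that error by making $\gamma\eta$ small relative to $1-\beta$. Our proof evaluates $\ell$ only along the recursion (1), so there is no transfer error. The table compares the ingredients.

| Proof | Auxiliary sequence | Unrolled momentum | Bounded gradients | Needs $\gamma\eta=\mathcal O(1-\beta)$ |
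|---|:-:|:-:|:-:|:-:|
| Liu et al.; Glentis et al. | ✓ | ✓ | | ✓ |
| Yu et al. | ✓ | ✓ | | ✓ |
| Alacaoglu et al. (AMSGrad); Défossez et al. | | ✓ | ✓ | |
| Theorem 1 | | | | |

## 4 Conclusion

The convergence of SGD with layer-wise momentum follows from the descent inequality and two inner products with (2). The argument recovers the constants of Glentis et al., allows layers without momentum, and covers all step sizes below $2/\gamma$.

Like the theorem it reproves, our result concerns unnormalized updates. Glentis et al. state a separate bound for column-normalized updates, their Theorem 3.1. That bound does not hold as printed, as the last example in Appendix C shows.

## A Proofs for Section 2

The only outside fact we use is the descent inequality for a function with $\gamma$-Lipschitz gradient (Nesterov, 2004, Lemma 1.2.3):

$$
\ell(y)\le\ell(x)+\langle\nabla\ell(x),y-x\rangle+\tfrac\gamma2\|y-x\|^2 .
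$$

**Proof of Theorem 1.** The iterates $\theta^1,\dots,\theta^T$ do not depend on $g^t$ for $t\ge T$. We may therefore set $g^T=\nabla^T$ and $g^t=0$ for $t>T$, and let (1) run forever. After time $T$ the momentum decays geometrically, so $\theta^t$ converges and all series below converge absolutely. Write

$$
\langle x,y\rangle_\eta=\sum_l\eta_l\langle x_l,y_l\rangle,\qquad M=\sum_{t\ge1}\langle m^t,m^t\rangle_\eta .
$$

The descent inequality gives $\|\nabla^1\|^2\le2\gamma\Delta_1$. By induction using Assumption 1, each $\nabla^t$, $g^t$ and $m^t$ is then square integrable, so $\mathbb EM<\infty$.

*Step 1: descent.* By (1), $\gamma\sum_t\|\theta^{t+1}-\theta^t\|^2\le hM$. Summing the descent inequality along the iterates gives

$$
\sum_{t=1}^N\langle\nabla^t,m^t\rangle_\eta\le\Delta_1+\frac h2M\qquad\text{for every }N\le\infty. \tag{7}
$$

*Step 2: pair (2) with the gradient.* Sum by parts, using $m^0=0$ and $\eta_lm_l^t=\theta_l^t-\theta_l^{t+1}$:

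$$
\sum_{t=1}^T\langle\nabla^t,g^t\rangle_\eta
=\sum_{t\ge1}\langle\nabla^t,m^t\rangle_\eta+\sum_{t\ge1}\sum_l b_l\,\langle\nabla_l^t-\nabla_l^{t+1},\,\theta_l^t-\theta_l^{t+1}\rangle .
$$

By Cauchy–Schwarz and the Lipschitz bound on $\nabla\ell$, the double sum is at most $\frac{\beta}{1-\beta}hM$. Apply (7) and take expectations. Unbiasedness gives

$$
\sum_{t=1}^T\sum_l\eta_l\,\mathbb E\|\nabla_l^t\|^2\le\mathbb E\Delta_1+\frac h2\cdot\frac{1+\beta}{1-\beta}\,\mathbb EM. \tag{8}
$$

*Step 3: pair (2) with the momentum.* Since $m^0=0$ and $m^t\to0$,

$$
\sum_{t=1}^T\langle m^t,g^t\rangle_\eta=M+\frac12\sum_{t\ge1}\sum_l\eta_lb_l\|m_l^t-m_l^{t-1}\|^2\ \ge\ M .
$$

The vector $m_l^t$ equals $(1-\beta_l)(g_l^t-\nabla_l^t)$ plus a vector determined by the past. Hence, for $t\le T$,

$$
\mathbb E\langle m_l^t,g_l^t\rangle=\mathbb E\langle m_l^t,\nabla_l^t\rangle+(1-\beta_l)\,\mathbb E\|g_l^t-\nabla_l^t\|^2 .
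$$

The last term vanishes at $t=T$. Summing with weights $\eta_l$ and applying (7) with $N=T$, we obtain

$$
\Big(1-\frac h2\Big)\mathbb EM\le\mathbb E\Delta_1+(T-1)\sum_l\eta_l(1-\beta_l)\sigma_l^2. \tag{9}
$$

Substituting (9) into (8) gives (3). ∎

## B Proofs for Section 3

**Proof of Theorem 2.** Put $\kappa=L\gamma/\delta^2\ge1$ and $\rho_l=(1-\beta_l)/(1+\beta_l)$. Without the $\beta_l^{-3}$ term, the coefficient of $\sigma_l^2$ in (5) is

$$
\sqrt{\frac\gamma T}\left(\frac\kappa2+\frac{L\rho_l}{4\delta^2}\right). \tag{10}
$$

In case (a), $h=\sqrt{\gamma/T}/\kappa=\delta/\sqrt{\kappa LT}$. So in both cases

$$
\eta\ge\eta_*,\qquad h\le1-\beta,\qquad h\le\sqrt{\gamma/T},\qquad h\le\max\{1/8,\,1/\sqrt T\}.
$$

Divide (3) by $\eta T$. By (4), the first term is at most $2\,\mathbb E\Delta_1/(\eta_*T)$, which is the first term of (5). For the noise terms it suffices to check

$$
\Big(1-\frac1T\Big)\frac{q(1-\beta_l)}h\le\frac12+\frac{L\rho_l}{4\delta^2}. \tag{11}
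$$

If $L\ge2$, then (4) and $(1-\beta_l)^2\le\rho_l$ give

$$
\frac{q(1-\beta_l)}{h}\le\frac{1-\beta_l}{\delta}\le\frac12+\frac{(1-\beta_l)^2}{2\delta^2}\le\frac12+\frac{L\rho_l}{4\delta^2}.
$$

If $L=1$, the left side of (11) is $c(1+\beta)$ with $c=(1-1/T)/(2-h)$. We have $c\le0.54$. This is immediate when $h\le1/8$, and when $h\le u:=1/\sqrt T$ it follows from $u^2-0.54u+0.08>0$. Since $\beta(1-\beta^2)\le2/\sqrt{27}<0.385$,

$$
c(1+\beta)-\frac12\le0.04+0.54\beta\le\frac1{4(1-\beta^2)}\le\frac{\rho_1}{4\delta^2}.
$$

This proves (11). ∎

**Remark (shorter horizons).** Before the last entry of (6) becomes the minimum, the step sizes may differ between layers. Theorem 1 still applies, because $h\le1/8$. If $\gamma\ge1$, it gives (5) at every horizon where $\min_l\eta_l\ge\eta_*$.

For $L=1$ this is case (b). For $L\ge2$, let $r=\max_l\eta_l/\min_l\eta_l$. The fourth entry of (6) is smaller than the third, so it alone can make the step sizes differ.

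- If $\beta\le1/2$, then $h\le1/8$ and $r\le(1-\beta)^{-4/3}\le2^{1/3}/\delta$.
- If $\beta>1/2$, the second entry and $s\ge\max_l\eta_l$ give $h\le(1-\beta)^2/8$. Hence $r\le\max\{1,(2L)^{1/3}/2\}$.

In both cases $h\le1-\beta$ and $2r^2\le L\kappa$. Divide (3) by $T\min_l\eta_l$. The first term is bounded as before. The coefficient of $\sigma_l^2$ is at most $\sqrt{\gamma/T}\,r(1-\beta_l)/\delta$, and this is at most (10) because $rx\le r^2/L+Lx^2/4$ for all real $x$.

## C Discussion on the Hypotheses

**The gradient in (5) must be the true gradient.** The original statement defines $\nabla_l^t$ as a stochastic gradient, although its proof uses the true one. Take $\ell(\theta;\xi)=\theta^2/2+\xi\theta$ with $\xi$ uniform on $\{\pm1\}$. Then $\mathbb E|g^t|^2\ge1$ for every $t$, while the right side of (5) tends to zero.

The next two examples use $\ell(\theta)=\frac\gamma2\|\theta\|^2$, $\theta^1\ne0$, no noise and $\beta_l=0$. The violations are strict. By continuity they persist for small positive momenta, with $\delta$ decreased slightly if necessary.

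**A normalization is necessary.** With the step sizes (6) and large $T$, we have $h=\sqrt{\gamma/T}$. The left side of (5) is

$$
2\gamma\Delta_1\,\frac{1-(1-h)^{2T}}{Th(2-h)}=(1+o(1))\,\Delta_1\sqrt{\gamma/T},
$$

and the right side is $2(L\gamma/\delta^2)\Delta_1\sqrt{\gamma/T}$. Thus (5) fails when $L\gamma<\delta^2/2$. The normalization in Theorem 2 is therefore necessary up to a factor of two.

**The step sizes (6) do not work at every horizon.** Take $L=\gamma=\delta=1$ and $T=2$, so that $\eta_1=1/8$. The left side of (5) is $\frac{113}{64}\Delta_1$, which exceeds the right side $\sqrt2\,\Delta_1$.

**Normalized updates need further assumptions.** Theorem 3.1 of Glentis et al. asserts an $\mathcal O(T^{-1/4})$ bound on the average gradient norm for fixed momenta and step sizes proportional to $T^{-1/2}$. With one scalar parameter and no momentum, that method is sign SGD, whose possible nonconvergence is well known (Karimireddy et al., 2019).

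For an explicit example, take $\ell(\theta;\xi)=\theta^2/2+3\xi\theta$ with independent uniform signs $\xi_t$, and let $\theta^1=2$ and $\eta=1/(2\sqrt T)$. While $|\theta^t|<3$, the update is $\theta^{t+1}=\theta^t-\eta\xi_t$. By Kolmogorov's maximal inequality, this walk stays in $(1,3)$ up to time $T$ with probability at least $1-\eta^2T=3/4$. Hence $\mathbb E|\nabla^t|\ge3/4$ for all $t\le T$, which contradicts the asserted rate.
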